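\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumitem,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}{Setting}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{D_{KL}}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\pref}{p_{\rm ref}}
\newcommand{\Var}{\operatorname{Var}}

\title{Large Comparison Pools Stabilize Self-Consuming Generative Models with Heterogeneous Curation at Every Mixing Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
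\maketitle

\begin{abstract}
A self-consuming generative model is retrained on a mixture of reference data, with weight $\alpha$, and its own outputs, each chosen by noisy curators from a pool of $K$ candidates. \citet{zhao2025} proved geometric convergence for stationary preference noise and $\alpha>1-1/K$, a range that vanishes as the pool grows. We show that large pools in fact remove the restriction on $\alpha$. For arbitrary nonstationary noise with bounded exponential moments, and $K$ above an explicit constant independent of $\alpha$, a nondegenerate fixed point attracts every initial model geometrically for every $\alpha\in(0,1)$. Such a fixed point always exists on a finite space with a positive reference. Without it, we prove convergence in measure along a set of rounds of density one. The governing quantity is a Doeblin overlap between the utilities of winning candidates. Overlap $4/(K-1)$ gives global convergence, and $1/(K-1)$ is the exact threshold that guarantees local stability. Below it, almost every trajectory can fail to converge. For stationary noise our convergence results hold for all $K\ge2$. We also obtain the sharp asymptotic rate and Lipschitz stability under reward perturbations.
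\end{abstract}

\tableofcontents

\section{Introduction}

Generative models are often trained on outputs of their predecessors that people have chosen to keep. \citet{ferbach2024} modeled this feedback as a dynamical system on distributions: the model proposes $K$ candidates, a curator picks one, and the next model is fitted to the picks together with a fraction $\alpha$ of reference data. \citet{zhao2025} added heterogeneous preference noise. They showed that the limit is unstable under reward perturbations when $\alpha=0$, which raises the question of how much reference data the loop needs.

Their two answers point in opposite directions. For finite $K$ and stationary noise, their Theorem~4.6 gives a contraction in total variation (TV) with constant $K(1-\alpha)$, so curated data must make up less than a fraction $1/K$ of the training set. For $K=\infty$ they allow nonstationary noise, and the only condition on $\alpha$ is that the fixed point be nondegenerate. They ask what happens for finite $K$ when $\alpha\le1-1/K$, whether stationarity is needed, and how the answer depends on $K$.

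\paragraph{This paper}
We address these three questions. The behavior of the infinite pool sets in at a finite pool size, which depends on the reward and the noise but not on $\alpha$ or the reference distribution. Our proofs follow the Kullback--Leibler (KL) divergence between curated distributions. Selection can increase this divergence, but retraining discards the winner's utility and so loses information. We show that the loss compensates for the increase as soon as the winning utilities of different outputs overlap by an amount of order $1/K$.

The subsequent convergence results with reference mixing that we know of still need a large reference weight. \citet{wei2026} study co-evolving preferences. For a frozen, noise-free reward bounded by $\tau$, they obtain a TV contraction when $2e^{2\tau}(2+e^{2\tau})(1-\alpha)<1$. This condition does not involve $K$, but it forces $\alpha>5/6$. \citet{zhang2026} treat interacting models with a large share of real data. \citet{falahati2026} study a different kind of heterogeneity, in which one random reward is shared by the whole pool, mainly for $K=\infty$ and $\alpha=0$. The infinite-pool dynamics of \citet{zhao2025} coincide with the selection--mutation model of \citet{kingman1978}.

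\subsection*{Main Contributions}
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{Convergence at every mixing weight.} Theorem~\ref{thm:main} proves global geometric convergence to a nondegenerate fixed point for all $\alpha\in(0,1)$. It covers arbitrary nonstationary noise when $K\ge1+4\Lambda^2$, where $\Lambda$ is an exponential moment, and stationary noise for every $K\ge2$. The asymptotic rate is sharp.
\item \textbf{The critical overlap.} Theorem~\ref{thm:sharp} shows that $1/(K-1)$ is the exact overlap threshold for local stability. Our condition for global convergence is therefore optimal up to a factor of four.
\item \textbf{Uniqueness, the degenerate case, and stability.} With a positive reference there is at most one fixed point, for every noise field, $K$ and $\alpha$ (Lemma~\ref{lem:fixed}). Theorem~\ref{thm:degenerate} drops the nondegeneracy hypothesis. Theorem~\ref{thm:stable} gives Lipschitz stability, uniformly in time.
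\end{itemize}
Table~\ref{tab:compare} compares the finite-pool results. Section~\ref{sec:setup} defines the model and Section~\ref{sec:entropy} states the entropy inequalities. Sections~\ref{sec:convergence} and~\ref{sec:stability} treat convergence and stability. Proofs are in the appendices.

\begin{table}[htbp]
\centering\small
\caption{Geometric convergence with a finite pool. The last two rows assume a nondegenerate fixed point. The rate satisfies $\rho_*<1$ and $\rho_*\le(1-\alpha)\min\{K,\Lambda\}$.}
\label{tab:compare}
\medskip
\begin{tabular}{lllll}
\toprule
 & Noise & Pool size & Mixing weight & Rate\\
\midrule
\citet{zhao2025} & stationary & $K\ge2$ & $\alpha>1-1/K$ & $K(1-\alpha)$\\
\citet{wei2026} & none & $K\ge2$ & $\alpha>1-1/L$, $L\ge6$ & $L(1-\alpha)$\\
Theorem~\ref{thm:main} & nonstationary & $K\ge1+4\Lambda^2$ & $\alpha>0$ & $\rho_*$\\
Theorem~\ref{thm:main} & stationary or ordered & $K\ge2$ & $\alpha>0$ & $\rho_*$\\
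\bottomrule
\end{tabular}
\end{table}

\section{Model Setup}\label{sec:setup}

We use Regime~(iii) of \citet{zhao2025}. Let $(\mathcal X,\mathcal B,\pi)$ be a $\sigma$-finite measure space. Fix a reference density $\pref$, an integer $K\ge2$ and $\alpha\in(0,1)$, and put
\[
n:=K-1,\qquad \beta:=1-\alpha .
\]
An output $x$ has the real random \emph{score} $V_x=r(x)+\varepsilon(x)$, where $r$ is the reward and $\varepsilon$ is the preference noise. The law of $V_x$ depends measurably on $x$. The noise is \emph{stationary} if the law of $\varepsilon(x)$ does not depend on $x$.

\paragraph{One round of retraining}
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=*]
\item Sample $K$ independent candidates from the current density $p$.
\item Give them scores $V_1,\dots,V_K$, using an independent copy of the noise for each.
\item Keep candidate $k$ with probability $e^{V_k}/\sum_je^{V_j}$.
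\item Mix the law of the kept candidate with $\pref$.
\end{enumerate}
The curated density $Sp$ and the update $p_{t+1}=Tp_t$ are
\[
Sp=pH_p,\qquad Tp=\alpha\pref+\beta Sp,\qquad
H_p(x)=\E\Bigl[\frac{Ke^{V_x}}{e^{V_x}+\sum_{j=1}^{n}e^{V_j}}\Bigr].
\]
\citet{zhao2025} derive $T$ from maximum likelihood under a finite-entropy assumption. We take it as the definition of the dynamics.

Step~3 is equivalent to adding an independent standard Gumbel variable to each score and keeping the largest sum \citep{mcfadden1974}. We call this sum the \emph{utility}. At $x$ its distribution function is $F_x(u)=\E\exp(-e^{V_x-u})$, which is continuous and strictly increasing. For a probability measure $\mu$ on $\mathcal X$, let $F_\mu=\int F_x\,\mu(dx)$. When candidates are drawn from $\mu$,
\begin{equation}\label{eq:H}
H_\mu(x)=K\int F_\mu^n\,dF_x=K-K\int F_x\,d(F_\mu^n).
\end{equation}
Given that the winner is $x$, its utility has the law
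\[
\nu_{\mu,x}(du)=\frac{KF_\mu(u)^n\,dF_x(u)}{H_\mu(x)} .
\]

\begin{definition}[Overlap]
The model has \emph{overlap} $\delta\in[0,1]$ if for every probability measure $\mu$ on $\mathcal X$ there is a probability measure $\sigma$ on $\mathbb R$ with $\nu_{\mu,x}\ge\delta\sigma$ for all $x$.
\end{definition}

This is Doeblin's minorization condition for the kernel $x\mapsto\nu_{\mu,x}$. We work in either of two settings.

\begin{setting}[Overlapping Preference Noise]\label{set:overlap}
The model has overlap $4/(K-1)$.
\end{setting}

\begin{setting}[Ordered Preference Noise]\label{set:ordered}
For all $x,y$, either $F_x\le F_y$ or $F_y\le F_x$ on $\mathbb R$.
\end{setting}

Stationary noise is ordered, because the $F_x$ are then translates of one function. Setting~\ref{set:overlap} requires no ordering. It holds for all large pools under a moment condition.

\begin{lemma}[Large pools have enough overlap]\label{lem:moments}
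Let $\Lambda:=\sup_x\E e^{V_x}\cdot\sup_x\E e^{-V_x}$.
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda<\infty$, then $H_\mu\le\Lambda$ and the model has overlap $\Lambda^{-2}$. Hence Setting~\ref{set:overlap} holds for $K\ge1+4\Lambda^2$.
\item If $|V_x|\le B$ almost surely for all $x$, then Setting~\ref{set:overlap} holds for $K\ge4+2e^B$.
\end{enumerate}
\end{lemma}

Up to deleting a $\pi$-null set, $\Lambda<\infty$ is the exponential integrability that \citet{zhao2025} assume for $K=\infty$. It allows, for example, a bounded reward with centered Gaussian noise whose variance is any bounded function of $x$.

\subsection{Notations}
Densities and integrals over $\mathcal X$ are taken with respect to $\pi$. We write $\|H\|=\sup_x|H(x)|$. A $\pi$-null set may be deleted from $\mathcal X$ beforehand, since this does not change the dynamics. By \eqref{eq:H},
\begin{equation}\label{eq:Hlip}
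\|H_p-H_q\|\le Kn\,\TV(p,q).
\end{equation}
The measure with density $\pref$ is $\mathbb P_{\rm ref}$. The Hilbert projective metric is $d_{\mathcal H}(p,q)=\log\bigl(\operatorname{ess\,sup}(p/q)/\operatorname{ess\,inf}(p/q)\bigr)$, with essential bounds under $\mathbb P_{\rm ref}$. Set
\[
\psi(t)=t-1-\log t,\qquad \Psi(a,b)=a\,\psi(b/a),\qquad \Psi(0,b)=b.
\]
Then $\KL(p\|q)=\int\Psi(p,q)$. The function $\Psi$ is nonnegative, jointly convex and homogeneous of degree one, and $\Psi(a,a)=0$. In particular it is subadditive over sums and integrals.

\section{Population-Level Entropy Inequalities}\label{sec:entropy}

\subsection{The Curation Step}
Fix densities $p,q$ with $\KL(p\|q)<\infty$. Let $(X,U)$ be the winner and its utility when candidates are drawn from $p$, and define
\[
R:=\frac{F_q(U)}{F_p(U)},\qquad z:=1-\int H_p\,q .
\]

\begin{lemma}[Entropy identity]\label{lem:identity}
For every noise field, $z=n(\E R-1)$ and
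\[
\KL(Sp\|Sq)=\int H_p\,\Psi(p,q)+z-\E\log\E[R^n\mid X].
\]
\end{lemma}

The integration by parts behind this identity is related to the hazard-rate formula for Fisher information of \citet{efron1990}. The next lemma is the main technical step.

\begin{lemma}[Reverse Jensen inequality]\label{lem:reverse}
In Setting~\ref{set:overlap}, if $z>-1$, then $\E\log\E[R^n\mid X]\ge\log(1+z)$. Consequently,
\begin{equation}\label{eq:overlap}
\KL(Sp\|Sq)\le\int H_p\,\Psi(p,q)+\psi(1+z).
\end{equation}
\end{lemma}

The form of this bound is suggested by reverse hypercontractivity \citep{mossel2013}. A Doeblin condition alone does not give it for a general positive variable $R$. Our proof also uses that $R$ is a ratio of distribution functions, which controls its upper tail. In the ordered case a simpler argument is available.

\begin{lemma}\label{lem:ordered}
In Setting~\ref{set:ordered}, $\KL(Sp\|Sq)\le\|H_p\|\,\KL(p\|q)$.
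\end{lemma}

\subsection{The Update With Regularization}
After mixing with the reference, both settings give the same inequality.

\begin{theorem}[One-step contraction]\label{thm:step}
Assume Setting~\ref{set:overlap} or~\ref{set:ordered}. Let $f,f'$ be densities, $p=\alpha\pref+\beta f$ and $q=\alpha\pref+\beta f'$. If $\beta\|H_p\|\le1$, then
\[
\KL(Sp\|Sq)+\alpha\int H_p\,\psi(p/q)\,d\mathbb P_{\rm ref}\;\le\;\beta\|H_p\|\,\KL(f\|f').
\]
\end{theorem}

The constant $\beta\|H_p\|$ replaces the constant $\beta K$ of the TV argument. At a fixed point,
\begin{equation}\label{eq:fixed}
p_*\,(1-\beta H_{p_*})=\alpha\pref,
\end{equation}
so $\beta H_{p_*}<1$ wherever $\pref>0$, however small $\alpha$ is.

\section{Convergence Analysis}\label{sec:convergence}

\subsection{Convergence at every mixing weight}
We call a fixed point $p_*$ of $T$ \emph{nondegenerate} if
\[
\rho_*:=\beta\|H_{p_*}\|<1 .
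\]
On a general space some hypothesis is needed even for existence. If $\varepsilon\equiv0$, $r$ is essentially unbounded above under $\mathbb P_{\rm ref}$, and $\beta K>1$, then \eqref{eq:fixed} has no solution. The following condition is sufficient.

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
There is $\gamma\in(0,1)$ such that every density $p$ satisfies
\[
\beta\|H_p\|\le1-\gamma\qquad\text{or}\qquad
\alpha\int\frac{\pref}{1-(1-\gamma)H_p/\|H_p\|}\ge1 .
\]
\end{assumption}

\begin{remark}\label{rem:nondeg}
The second alternative is the finite-pool form of the nondegeneracy condition that \citet{zhao2025} impose for $K=\infty$. Assumption~\ref{ass:nondeg} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\alpha>1-1/\min\{K,\Lambda\}$.
\item $\alpha$ is arbitrary, the score law is constant on each of finitely many sets of $\mathbb P_{\rm ref}$-mass at least $a>0$, and every score law is stochastically dominated by one of these laws. Then $H_p$ attains its supremum on one of the sets, so $\gamma=\alpha a$ works.
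\end{enumerate}
Case (b) includes every finite space with $\pref>0$. It also includes stationary noise on any space if the maximizers of $r$ have positive reference mass.
\end{remark}

\begin{lemma}[Fixed points]\label{lem:fixed}
Let the noise field, $K$ and $\alpha$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item At most one fixed point of $T$ is absolutely continuous with respect to $\mathbb P_{\rm ref}$.
\item Under Assumption~\ref{ass:nondeg}, $T$ has a fixed point with $\rho_*\le1-\gamma$.
\end{enumerate}
\end{lemma}

For part (i) we show that $p\mapsto H_p$ is a stable game in the sense of \citet{hofbauer2009}, and then apply the monotonicity argument of \citet{lasry2007}. Relative entropy is the classical Lyapunov function for replicator dynamics in such games, and the stabilizing effect of mutation is studied by \citet{bauer2019}. Those results concern continuous time. Theorem~\ref{thm:sharp} will show that monotonicity does not suffice for the discrete update $T$.

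\begin{theorem}[Geometric convergence at every mixing weight]\label{thm:main}
Let $\alpha\in(0,1)$ and assume Setting~\ref{set:overlap} or~\ref{set:ordered}. Suppose that $T$ has a nondegenerate fixed point $p_*$, as it does under Assumption~\ref{ass:nondeg}. Then, for every initial density $p_0$,
\begin{align}
\KL(Sp_*\|Sp_{t+1})&\le\rho_*\KL(Sp_*\|Sp_t), && t\ge0,\label{eq:lyap}\\
\KL(p_*\|p_t)&\le2\rho_*^{\,t-2}\log\frac1{1-\rho_*}, && t\ge2.\label{eq:rate}
\end{align}
If moreover $p_0\le C\pref$ for some constant $C$, then
\begin{equation}\label{eq:sharprate}
\limsup_{t\to\infty}\TV(p_t,p_*)^{1/t}\le\limsup_{t\to\infty}d_{\mathcal H}(p_t,p_*)^{1/t}\le\rho_* .
\end{equation}
\end{theorem}

Combining the theorem with Lemma~\ref{lem:moments} and Remark~\ref{rem:nondeg}(b) gives an explicit statement.

\begin{corollary}\label{cor:finite}
Let $\mathcal X$ be finite, with $\mathbb P_{\rm ref}(\{x\})\ge a>0$ for all $x$. Suppose that $K\ge1+4\Lambda^2$ or that the noise is stationary. Then, for every $\alpha\in(0,1)$, every $p_0$ and every $t\ge2$,
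\[
\KL(p_*\|p_t)\le2(1-\alpha a)^{t-2}\log\frac1{\alpha a}.
\]
\end{corollary}

\begin{remark}[The rate is sharp]
Let $\mathcal X=\mathcal Y\times\{-1,1\}$ be finite, with counting measure. Suppose that $\pref>0$ and that neither $\pref$ nor the score law depends on the sign $\varsigma$. By \eqref{eq:fixed}, neither does $p_*$. Starting from $p_0=(1+\varsigma/2)p_*$, induction gives $H_{p_t}=H_{p_*}$ and $p_t=\bigl(1+\varsigma(\beta H_{p_*})^t/2\bigr)p_*$. Equality then holds throughout \eqref{eq:sharprate}.
\end{remark}

\subsection{Sharpness of the overlap condition}

\begin{theorem}[The critical overlap]\label{thm:sharp}
Let $K\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\mathcal X$ is finite, $\pref>0$, and the model has overlap $1/(K-1)$. For every $\alpha\in(0,1)$, the derivative of $T$ on the simplex at $p_*$ has spectral radius at most $\rho_*<1$.
\item For every $\delta<1/(K-1)$ there are $\alpha_0>0$ and a model with overlap $\delta$, finite $\mathcal X$, uniform $\pref$, $r\equiv0$ and bounded noise, with the following property. For every $\alpha\in(0,\alpha_0)$ the unique fixed point is linearly unstable, and $(p_t)$ fails to converge for Lebesgue-almost every $p_0$.
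\end{enumerate}
\end{theorem}

The example in (ii) is a family of nontransitive dice. Its mechanism is the familiar outward spiral of discrete replicator dynamics in rock--paper--scissors games. The construction is tuned so that the spiral survives for any $K$ and any overlap below $1/(K-1)$. In particular, the constant $4$ in Setting~\ref{set:overlap} cannot be replaced by a constant below $1$.

\subsection{Convergence without nondegeneracy}
Without a fixed point, mass may concentrate on a null set, as in the condensation regime of \citet{kingman1978}. The density still has a limit outside a sparse set of rounds. Let $d_0(p,q)=\int\min\{1,|\log(p/q)|\}\,d\mathbb P_{\rm ref}$, which metrizes convergence in measure of positive functions.

\begin{theorem}\label{thm:degenerate}
Let $\alpha\in(0,1)$ and $\pref>0$, and assume Setting~\ref{set:overlap} or~\ref{set:ordered}. Suppose that the laws of the $V_x$ are tight, as they are if $\Lambda<\infty$. Then there is a positive function $p_\infty$ with $\int p_\infty\le1$ such that, for every $p_0$,
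\begin{equation}\label{eq:cesaro}
\lim_{m\to\infty}\frac1m\sum_{t=1}^md_0(p_t,p_\infty)=0 .
\end{equation}
The map $T$ has a fixed point if and only if $\int p_\infty=1$. In that case the fixed point is $p_\infty$, and \eqref{eq:cesaro} also holds with $\TV$ in place of $d_0$.
\end{theorem}

\section{Stability under Reward Perturbations}\label{sec:stability}

Let $(p'_t)$ start from $p'_0=p_0$ and use the reward $r+\Delta r_t$ in round $t$, where $\|\Delta r_t\|\le\eta$. The perturbation may change from round to round, and the perturbed model need not satisfy either setting.

\begin{theorem}\label{thm:stable}
Under the hypotheses of Theorem~\ref{thm:main}, there is a constant $C$, depending only on $K$ and $\rho_*$, such that for every $p_0$ and $\eta\ge0$,
\[
\sup_{t\ge0}\TV(p_t,p'_t)\le C\eta,\qquad
\limsup_{t\to\infty}\TV(p_t,p'_t)\le\frac{2(1-\alpha)\eta}{1-\rho_*}.
\]
\end{theorem}

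This extends the finite-pool stability result of \citet[Theorem~5.3]{zhao2025} below $\alpha=1-1/K$. In the situation of Corollary~\ref{cor:finite}, the long-run drift is at most $2\eta/(\alpha a)$, whatever the pool size.

\section{Discussion}

In the model of \citet{zhao2025}, a larger pool does not call for more reference data. It lowers the overlap that convergence requires, so any fixed model with $\Lambda<\infty$ falls under our results once $K$ is large enough. Several questions remain.

\begin{itemize}
\item \textbf{The global threshold.} For $K\ge5$, the smallest overlap that guarantees global convergence lies between $1/(K-1)$ and $4/(K-1)$. We do not know its exact value, and we do not claim that the pool sizes in Lemma~\ref{lem:moments} are optimal in $\Lambda$ or $B$.
\item \textbf{The degenerate case.} Theorem~\ref{thm:degenerate} allows an exceptional set of rounds of density zero. We have not shown that it can be removed.
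\item \textbf{Shared raters.} Formula \eqref{eq:H} uses independent noise across candidates. Our results do not cover a random reward shared by the whole pool.
\end{itemize}

\appendix

\section{Auxiliary Results for the Entropy Inequalities}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Write $W=e^{V_x}$ and $W_j=e^{V_j}$. In the variable $y=e^{-u}>0$ we have $F_x=\E e^{-yW}$, and $\nu_{\mu,x}$ has density $KF_\mu^n\,\E[We^{-yW}]/H_\mu(x)$.

(i) Let $A=\sup_x\E e^{V_x}$ and $A'=\sup_x\E e^{-V_x}$, so $\Lambda=AA'\ge1$. The inequality $(W+\sum_jW_j)^{-1}\le K^{-2}(W^{-1}+\sum_jW_j^{-1})$ gives $H_\mu\le(1+n\Lambda)/K\le\Lambda$. By the Jensen and Cauchy--Schwarz inequalities,
\[
F_\mu\ge e^{-Ay},\qquad
\E[We^{-yW}]\ge\frac{(\E e^{-yW/2})^2}{\E W^{-1}}\ge\frac{e^{-Ay}}{A'} .
\]
The density of $\nu_{\mu,x}$ is therefore at least $\Lambda^{-2}$ times the probability density $KAe^{-KAy}$.

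(ii) Let $a=e^{-B}$, $b=e^B$ and $J(w)=\int_0^\infty F_\mu^ne^{-wy}dy=\E(w+\sum_jW_j)^{-1}$. The density of $\nu_{\mu,x}$ equals $F_\mu^n\E[We^{-yW}]/\E[WJ(W)]$, which is at least $F_\mu^ne^{-by}/J(a)$. Since $\sum_jW_j\ge na$, this minorant has mass
\[
\frac{J(b)}{J(a)}\ge\frac{a+na}{b+na}=\frac{K}{e^{2B}+n}.
\]
This is at least $4/n$ when $n(K-4)\ge4e^{2B}$, and hence when $K\ge4+2e^B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The law of $U$ is $KF_p^ndF_p$. Integrating \eqref{eq:H} against $q$ gives $\int H_pq=K-n\E R$, that is, $z=n(\E R-1)$. Also by \eqref{eq:H}, $H_q(x)/H_p(x)=\E[R^n\mid X=x]$. Hence
\[
\KL(Sp\|Sq)=\int H_p\,p\log\frac pq-\E\log\E[R^n\mid X].
\]
The first term is finite because $H_p\le K$, and it equals $\int H_p\Psi(p,q)+z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
Put $\delta=4/n$ and $\theta=1-\delta$. If $\theta=0$, then $U$ is independent of $X$, and $\E R^n\ge1+z$ by Bernoulli's inequality. Assume $\theta>0$. Write $\nu_{p,x}=\delta\sigma+\theta\kappa_x$ with probability measures $\kappa_x$. Then $U$ has law $\delta\sigma+\theta\kappa$, where $\kappa=\E\kappa_X$.

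The rank $\xi=F_p(U)$ has density $Ks^n$ on $(0,1)$. The product $\xi R=F_q(F_p^{-1}(\xi))$ is a nondecreasing function of $\xi$ with values in $(0,1]$. In particular $\E R^n\le\E\xi^{-n}=K$. We may thus choose $\lambda\in(0,\infty)$ so that $Z:=\lambda R$ satisfies $\int Z^nd\sigma=1$.

\smallskip\noindent\textbf{1. Reduction to a function of one variable.} Define
\[
h(t)=\theta^{-1}\log(\delta+\theta t^n)-n(t-1),\qquad t>0 .
\]
Jensen's inequality gives $\E\log\E[Z^n\mid X]\ge\int\log(\delta+\theta Z^n)\,d\kappa$ and $\int\log(\delta+\theta Z^n)\,d\sigma\le0$. Therefore
\[
\E\log\E[Z^n\mid X]\ge\theta^{-1}\E\log(\delta+\theta Z^n)=\E h(Z)+n(\E Z-1).
\]
Since $n\E Z=\lambda(n+z)$, this reads $\E\log\E[R^n\mid X]\ge\E h(Z)+n\psi(\lambda)+\lambda z$. Moreover $\log(1+z)\le\lambda z+\psi(\lambda)$, because $\psi(\lambda(1+z))\ge0$. It remains to prove
\begin{equation}\label{eq:goal}
\E h(Z)+(n-1)\psi(\lambda)\ge0 .
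\end{equation}

\smallskip\noindent\textbf{2. The bound $\lambda\le2$.} We have $\E(R-1)_+\le\E\xi^{-1}-1=1/n$. As $z>-1$, it follows that $\E(1-R)_+=\E(R-1)_+-z/n\le2/n$. Since $\int R\,d\sigma\le1/\lambda$,
\[
\delta(1-1/\lambda)\le\delta\int(1-R)_+\,d\sigma\le\E(1-R)_+\le2/n .
\]
Thus $b:=\max\{1,\lambda\}$ lies in $[1,2]$, and $\psi(b)\le\psi(\lambda)$.

\smallskip\noindent\textbf{3. Comparison with a Pareto tail.} Regard $Z$ as a function of the rank $s$, and let $\tau(t)=\mathbb P(Z>t)$. The function $sZ(s)$ is nondecreasing and at most $b$. So if $t\ge b$, $c>1$ and $Z(s)>ct$, then $cs<1$ and $Z(cs)>t$. Dilation by $c$ multiplies the measure $Ks^nds$ by $c^K$, whence $c^K\tau(ct)\le\tau(t)$. That is, $t^K\tau(t)$ is nonincreasing on $[b,\infty)$.

The derivative $h'(t)$ has the sign of $t^{n-1}-\delta-\theta t^n$. On $(0,\infty)$ this polynomial first increases and then decreases, and it vanishes at $1$ with slope $3$. Hence, for some $t_0>1$, $h'$ is negative on $(0,1)$, positive on $(1,t_0)$ and negative on $(t_0,\infty)$. As $h(1)=0$, we have $h\ge0$ on $(0,t_0]$.

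Let $t_1=\max\{b,t_0\}$ and $\vartheta=(t_1/b)^K\tau(t_1)\in[0,\tau(b)]$. Then $\tau(t)\ge\vartheta(b/t)^K$ on $(b,t_1)$, where $h'\ge0$. The reverse inequality holds on $(t_1,\infty)$, where $h'\le0$. Since $\mathbb P(b/\xi>t)=(b/t)^K$ for $t\ge b$,
\begin{align*}
\E h(Z)&=\E h(\min\{Z,b\})+\int_b^\infty h'(t)\tau(t)\,dt\\
&\ge(1-\tau(b))\min\{0,h(b)\}+\tau(b)h(b)+\vartheta\bigl(\E h(b/\xi)-h(b)\bigr).
\end{align*}
The last line is a convex combination of $\min\{0,h(b)\}$, $h(b)$ and $\E h(b/\xi)$. If $h(b)<0$, then $b>t_0$ and $h(b/\xi)\le h(b)$. In all cases,
\begin{equation}\label{eq:pareto}
\E h(Z)\ge\min\{0,\E h(b/\xi)\}.
\end{equation}

\smallskip\noindent\textbf{4. The Pareto expectation.} For $t\ge1$,
\[
h'(t)=\frac{n/t}{1-\delta(1-t^{-n})}-n\ge\frac{n+4(1-t^{-n})}{t}-n,
\]
so $h(t)\ge(n+4)\log t-\frac4n(1-t^{-n})-n(t-1)$. Now use
\[
\E\log(1/\xi)=\frac1K,\qquad \E\xi^{-1}=\frac Kn,\qquad \E\xi^n=\frac K{2n+1}\ge\frac12,\qquad b^{-n}\ge1-n\log b .
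\]
They give $\E h(b/\xi)\ge(n+2)\log b-K(b-1)+3/K-2/n$. Since $3/K\ge2/n$,
\[
\E h(b/\xi)+(n-1)\psi(b)\ge3\log b-2(b-1).
\]
The right side is concave in $b$ and nonnegative at $b=1$ and $b=2$. Together with \eqref{eq:pareto} and $\psi(b)\le\psi(\lambda)$, this proves \eqref{eq:goal}. Inequality \eqref{eq:overlap} then follows from Lemma~\ref{lem:identity}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ordered}]
By Jensen's inequality,
\[
z-\E\log\E[R^n\mid X]\le n\E\psi(R)=K\int\Psi(F_p,F_q)\,d(F_p^n).
\]
The ordering lets us choose $x_j$ such that $F_{x_j}$ decreases in $j$ and tends to $\inf_xF_x$ at every rational. Let $F_\flat=\lim_jF_{x_j}$. By continuity of $F_x$, we have $F_\flat\le F_x$ everywhere, for all $x$. Write $F_p=F_\flat+\int(F_x-F_\flat)p(x)\,\pi(dx)$, and likewise for $q$. Subadditivity gives
\[
\Psi(F_p,F_q)\le\int(F_x-F_\flat)\,\Psi(p(x),q(x))\,\pi(dx).
\]
By \eqref{eq:H}, $K\int(F_x-F_\flat)\,d(F_p^n)=\lim_jH_p(x_j)-H_p(x)\le\|H_p\|-H_p(x)$. Tonelli's theorem yields $n\E\psi(R)\le\int(\|H_p\|-H_p)\Psi(p,q)$. Substitute this into Lemma~\ref{lem:identity}.
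\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
We may assume $\KL(f\|f')<\infty$. The function $y\mapsto\Psi(a+y,b+y)$ is convex, with derivative $-\psi\bigl((a+y)/(b+y)\bigr)$. Its tangent at $y=\alpha\pref$ gives the pointwise bound
\begin{equation}\label{eq:mix}
\Psi(p,q)+\alpha\pref\,\psi(p/q)\le\beta\Psi(f,f'),
\end{equation}
where the second term is read as zero on $\{\pref=0\}$. In particular $\KL(p\|q)<\infty$. In Setting~\ref{set:ordered}, multiply \eqref{eq:mix} by $\|H_p\|$, integrate, and apply Lemma~\ref{lem:ordered}.

In Setting~\ref{set:overlap}, put $c=\beta(\|H_p\|-H_p)$, so that $0\le c<1$. Since $f$ and $f'$ have equal mass,
\begin{equation}\label{eq:z}
z=\int H_p(p-q)=\beta\int H_p(f-f')=\int c\,(f'-f).
\end{equation}
Let $a=1-\int cf>0$. Then $1+z=a+\int cf'>0$, and subadditivity gives
\[
\psi(1+z)=\Psi\Bigl(a+\int cf,\;a+\int cf'\Bigr)\le\int c\,\Psi(f,f').
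\]
Insert this and \eqref{eq:mix} into \eqref{eq:overlap}, and note that $\beta H_p+c=\beta\|H_p\|$.
\end{proof}

\section{Auxiliary Results for Convergence Analysis}

\subsection{Fixed points and geometric convergence}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
(i) For densities $p,q$, let $\Delta=F_p-F_q$ and $\Gamma=\sum_{j=0}^{n-1}F_p^jF_q^{n-1-j}$. The function $\Gamma$ is nondecreasing and $\Delta(\pm\infty)=0$. By \eqref{eq:H},
\[
\int(H_p-H_q)(p-q)=K\int\Gamma\Delta\,d\Delta=-\frac K2\int\Delta^2\,d\Gamma\le0 .
\]
Suppose that $p,q$ are fixed points vanishing outside $\{\pref>0\}$. On that set, \eqref{eq:fixed} gives $\beta(H_p-H_q)(p-q)=\alpha\pref(p-q)^2/(pq)$. Hence $p=q$ almost everywhere.

(ii) Let $\mathcal C$ be the closed convex set of densities $p\le\pref/\gamma$ in $L^1(\pi)$. Define
\[
c(p)=\min\Bigl\{\beta,\frac{1-\gamma}{\|H_p\|}\Bigr\},\qquad
Z(p)=\int\frac{\pref}{1-c(p)H_p},\qquad
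\Theta p=\frac{\pref}{Z(p)(1-c(p)H_p)}.
\]
Since $Z(p)\ge1$, the map $\Theta$ sends $\mathcal C$ into itself. Every sequence in $\mathcal C$ has a subsequence $p_k$ converging weakly to some $p\in\mathcal C$. Along it $F_{p_k}\to F_p$ pointwise, hence uniformly, as $F_p$ is a continuous distribution function. Thus $\|H_{p_k}-H_p\|\to0$ and $\Theta p_k\to\Theta p$ in $L^1$. So $\Theta$ is continuous with relatively compact range, and Schauder's theorem gives $p=\Theta p$.

Integrating $p(1-c(p)H_p)=\pref/Z(p)$ shows that $1-c(p)=1/Z(p)$. If $c(p)<\beta$, the first alternative of Assumption~\ref{ass:nondeg} fails. The second then says $\alpha Z(p)\ge1$, so $c(p)\ge\beta$, a contradiction. Therefore $c(p)=\beta$, which means that $Tp=p$ and $\beta\|H_p\|\le1-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $H_*=H_{p_*}$, $s_*=Sp_*$, $s_t=Sp_t$, $D_t=\KL(s_*\|s_t)$ and $\gamma=1-\rho_*$. Theorem~\ref{thm:step} with $f=s_*$ and $f'=s_t$ gives \eqref{eq:lyap}.

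\smallskip\noindent\textbf{1. The uniform bound.} By \eqref{eq:fixed}, $p_1\ge\alpha\pref\ge\gamma p_*$. In Setting~\ref{set:ordered}, Lemma~\ref{lem:ordered} gives $\beta D_1\le\rho_*\log(1/\gamma)$. In Setting~\ref{set:overlap}, the pair $(p_*,p_1)$ has $z=\beta\int H_*(s_*-s_0)\ge-\rho_*$, and \eqref{eq:overlap} becomes
\[
D_1\le\int s_*\log\frac{p_*}{p_1}-\log(1+z)\le2\log\frac1\gamma .
\]
By convexity, $\KL(p_*\|p_t)\le\beta D_{t-1}\le\beta\rho_*^{t-2}D_1$. This proves \eqref{eq:rate}.

\smallskip\noindent\textbf{2. Uniform convergence of ratios.} Suppose $p_0\le C\pref$, and work on $\{\pref>0\}$. The ratio $w_t=p_t/p_*$ is bounded at $t=0$ and satisfies $w_{t+1}-1=\beta H_{p_t}(w_t-1)+\beta(H_{p_t}-H_*)$. With $e_t=Kn\,\TV(p_t,p_*)$, \eqref{eq:Hlip} gives
\begin{equation}\label{eq:wrec}
\|w_{t+1}-1\|\le(\rho_*+e_t)\|w_t-1\|+e_t .
\end{equation}
Since $e_t\to0$ by Pinsker's inequality, $w_t\to1$ uniformly. The ratios $F_{p_t}/F_{p_*}$, $H_{p_t}/H_*$ and $y_t:=s_t/s_*$ then also tend to $1$ uniformly.

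\smallskip\noindent\textbf{3. The asymptotic rate.} We use $\psi(1+y)\sim y^2/2$ as $y\to0$, and $w_{t+1}-1=\beta H_*(y_t-1)$. First, $D_t=(\frac12+o(1))\int(y_t-1)^2s_*$. In Setting~\ref{set:overlap}, \eqref{eq:overlap}, \eqref{eq:z} and the Cauchy--Schwarz inequality give
\[
D_{t+1}\le\bigl(\tfrac12+o(1)\bigr)\int\bigl[(\beta H_*)^2+(\rho_*-\beta H_*)^2\bigr](y_t-1)^2s_* .
\]
In Setting~\ref{set:ordered}, Lemma~\ref{lem:ordered} gives the same bound with $\rho_*\beta H_*$ in place of the bracket. Both expressions are at most $\rho_*^2$. Thus $D_{t+1}\le(\rho_*^2+o(1))D_t$, and Pinsker's inequality yields $\limsup e_t^{1/t}\le\rho_*$. By \eqref{eq:wrec}, $\limsup\|w_t-1\|^{1/t}\le\rho_*$. Since $\int w_tp_*=1$, the quantities $d_{\mathcal H}(p_t,p_*)$ and $\operatorname{ess\,sup}|w_t-1|$ are comparable for large $t$, and the latter bounds $\TV(p_t,p_*)$. This proves \eqref{eq:sharprate}.
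\end{proof}

\subsection{The critical overlap}

Let $\mathcal X$ be finite, with counting measure, and let $p>0$. For $v:\mathcal X\to\mathbb C$ with $\sum_xp(x)v(x)=0$, put
\[
\Phi=\sum_xp(x)v(x)F_x,\qquad g=\frac{n\Phi(U)}{F_p(U)},\qquad \mathcal Av(x)=\E[g\mid X=x].
\]
Differentiate $Sq/Sp=(q/p)\,\E[R^n\mid X]$ at $q=p$. The derivative of $S$ in the direction $pv$ is $(Sp)\hat v$, where $\hat v=v+\mathcal Av$. Since $S$ preserves mass, $\E\hat v(X)=0$. Integration by parts gives
\begin{equation}\label{eq:quad}
2\operatorname{Re}\E[\overline{v(X)}g]=Kn\int F_p^{n-1}\,d|\Phi|^2=-\Bigl(1-\frac1n\Bigr)\E|g|^2 .
\end{equation}
These formulas hold for any continuous utility laws, whether or not they contain a Gumbel term.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Take $p=p_*$, which exists and is nondegenerate by Lemma~\ref{lem:fixed}. Put $\theta=1-1/n$, and write $\nu_{p,x}=(1-\theta)\sigma+\theta\kappa_x$ and $\kappa=\E\kappa_X$. The law of $U$ dominates $\theta\kappa$, so
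\[
\Var\bigl(\E[g\mid X]\bigr)=\theta^2\Var\Bigl(\int g\,d\kappa_X\Bigr)\le\theta^2\int|g-\E g|^2d\kappa\le\theta\Var g .
\]
With \eqref{eq:quad} and $\E g=-\E v$, this gives
\[
\E|\hat v|^2=\E|v|^2-\theta\E|g|^2+\Var\bigl(\E[g\mid X]\bigr)+|\E g|^2\le\E|v|^2+|\E v|^2 .
\]
An eigenvector of the derivative of $T$ satisfies $\lambda v=\beta H_p\hat v$. Multiplying by $|\lambda|^2$ and using $\E\hat v=0$,
\[
|\lambda|^2\E|\hat v|^2\le\E|\beta H_p\hat v|^2+\bigl|\E[(\rho_*-\beta H_p)\hat v]\bigr|^2\le\rho_*^2\,\E|\hat v|^2 .
\]
If $\hat v=0$, then $\lambda=0$. Otherwise $|\lambda|\le\rho_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Write $\langle f\rangle=\int_0^1f(s)Ks^nds$. Choose an odd $N\ge3$ and a smooth $\chi:(0,1)\to[0,1)$ of compact support such that
\begin{equation}\label{eq:chi}
\langle1-\chi\rangle>\delta,\qquad
\langle\chi^2\rangle>\Bigl(1-\frac1n\Bigr)\Bigl(1+\frac13\tan^2\frac\pi N\Bigr).
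\end{equation}
To do so, take $N$ large and let $\chi$ approximate the indicator of an interval whose $\langle\cdot\rangle$-measure lies strictly between $1-1/n$ and $1-\delta$.

\smallskip\noindent\textbf{1. Utility laws.} Let $\mathcal X=\{0,\dots,N-1\}$ and $I_x=[x/N,(x+1)/N)+\mathbb Z$. Let $P_x$ be the periodic antiderivative of $N\mathbf 1_{I_x}-1$ with mean zero. For large $M$, define on $[0,1]$
\[
G_x(s)=s+\frac{s\chi(s)}M\bigl(P_x(M\log s)-c_x\bigr),\qquad
c_x=\frac{\langle\chi\,P_x(M\log\cdot)\rangle}{\langle\chi\rangle}.
\]
For integrable $f$ and bounded $1$-periodic $P$, periodic averaging gives $\langle fP(M\log\cdot)\rangle\to\langle f\rangle\int_0^1P$ as $M\to\infty$. In particular $c_x\to0$. Also
\[
G_x'(s)=1-\chi(s)+N\chi(s)\mathbf 1_{I_x}(M\log s)+O(1/M),
\]
uniformly in $s$, so $G_x$ is a distribution function for large $M$. For now, use the $G_x$ as utility laws in \eqref{eq:H}, and let $p$ be uniform. Since $\sum_xP_x=0$, their $p$-mixture is the uniform law on $[0,1]$. The choice of $c_x$ gives $H_p\equiv1$, so $Sp=p$.

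All the laws $G_x$ dominate the positive measure $(1-\chi-C/M)\,ds$, for a constant $C$. Every mixture of them has distribution function $s+O(1/M)$ and choice kernel $1+O(1/M)$. By \eqref{eq:chi}, for large $M$ this common minorant gives an overlap strictly greater than $\delta$.

\smallskip\noindent\textbf{2. An unstable eigenvalue.} For $v$ of mean zero, let $P_v=N^{-1}\sum_xv(x)P_x$. Then $P_v'=v(x)$ on $I_x$, and $Mg(s)=n\chi(s)\bigl(P_v(M\log s)+o(1)\bigr)$. Periodic averaging gives, uniformly over bounded $v$,
\[
M\mathcal Av(x)\to n\langle\chi^2\rangle\,N\int_{x/N}^{(x+1)/N}P_v,\qquad
M^2\E|g|^2\to n^2\langle\chi^2\rangle\int_0^1|P_v|^2 .
\]
Take $v_k(x)=\omega^x$, where $\omega=e^{2\pi ik/N}$ and $1\le k<N$. Then $P_{v_k}$ interpolates linearly between the values $\omega^x/(N(\omega-1))$ at the points $x/N$. Hence, with $b_k=-i\cot(\pi k/N)/(2N)$,
\[
N\int_{x/N}^{(x+1)/N}P_{v_k}=b_kv_k(x),\qquad
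\int_0^1|P_{v_k}|^2=|b_k|^2+\frac1{12N^2}=|b_k|^2\Bigl(1+\frac13\tan^2\frac{\pi k}N\Bigr).
\]
The $b_k$ are distinct, and nonzero because $N$ is odd. So for large $M$, both $\mathcal A$ and $I+\mathcal A$ are invertible on mean-zero vectors. Moreover $\mathcal A$ has an eigenvalue $\zeta$ with $M\zeta\to n\langle\chi^2\rangle b_1$, and an eigenvector $v\to v_1$ with $\E|v|^2=1$. Since $\zeta=\E[\overline{v(X)}g]$, the exact identity \eqref{eq:quad} gives
\begin{align*}
M^2\bigl(|1+\zeta|^2-1\bigr)&=M^2|\zeta|^2-\Bigl(1-\frac1n\Bigr)M^2\E|g|^2\\
&\to n^2\langle\chi^2\rangle|b_1|^2\Bigl[\langle\chi^2\rangle-\Bigl(1-\frac1n\Bigr)\Bigl(1+\frac13\tan^2\frac\pi N\Bigr)\Bigr]>0 .
\end{align*}
Fix $M$ large enough for all these conclusions, so that $|1+\zeta|>1$.

\smallskip\noindent\textbf{3. Realization by preference noise.} Let $r\equiv0$ and $\varepsilon(x)=LY_x$, where $Y_x$ has law $G_x$. Dividing all utilities by $L$ changes neither the winner nor the overlap. The rescaled utility is $Y_x$ plus $1/L$ times a Gumbel variable. As $L\to\infty$, its law tends to $G_x$ in TV, and the common minorant, convolved in the same way, converges in TV as well. The model therefore has overlap $\delta$ for large $L$, and the coefficients of the polynomial map $S$ tend to those of Step~1.

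Take $\pref$ uniform. Since $\mathcal A$ is invertible, the implicit function theorem applies to $Tq-q=0$, with $\alpha$ and the coefficients of $S$ as parameters. For a fixed large $L$ and all $\alpha\in(0,\alpha_0)$, it gives an interior fixed point $p_*$ near $p$. By continuity, the derivative of $T$ at $p_*$ is invertible and has an eigenvalue outside the closed unit disc.

\smallskip\noindent\textbf{4. Nonconvergence.} By Lemma~\ref{lem:fixed}(i), $p_*$ is the only possible limit of a trajectory. We follow the null-set argument of \citet{lee2019}. The center-stable manifold theorem \citep[Theorem~III.7]{shub1987} states that a fixed point of a $C^1$ local diffeomorphism has a neighborhood with the following property: points whose forward orbits stay in it lie on an embedded $C^1$ disc, whose dimension is the number of eigenvalues of modulus at most one. Here that disc $\mathcal W$ is Lebesgue-null in the simplex. The map $T$ is polynomial and its Jacobian determinant is not identically zero, so preimages of null sets are null. Every convergent trajectory starts in the null set $\bigcup_{t\ge0}T^{-t}\mathcal W$.
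\end{proof}

\subsection{The degenerate case}

\begin{proof}[Proof of Theorem~\ref{thm:degenerate}]
By tightness there are $u_0$ and $c_0>0$ with $\frac12\le F_x(u_0)\le1-c_0$ for all $x$. Thus $H_\mu\ge h_0:=K2^{-n}c_0$ for every $\mu$. The functions $F_x$ are tight and $1$-Lipschitz, hence totally bounded in the supremum norm.

Given $\epsilon>0$, partition $\mathcal X$ into finitely many measurable cells on each of which $F_x$ varies by at most $\epsilon$ in that norm. Discard the $\pi$-null cells. On each remaining cell, replace the score law by the law at one of its points. Denote the kernel and curation map of the new model by $\tilde H$ and $\tilde S$. Its mixtures of utility laws are mixtures for the original model, so it satisfies the same setting and $\tilde H\ge h_0$. By Remark~\ref{rem:nondeg}(b) and Lemma~\ref{lem:fixed}, it has a nondegenerate fixed point $p^\epsilon$. By \eqref{eq:H}, $|\log(\tilde H_q/H_q)|\le K^2\epsilon/h_0$ for every $q$.

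Let $D_t=\KL(\tilde Sp^\epsilon\|Sp_t)$. Then $D_1<\infty$, because $p^\epsilon/p_1$ is bounded and $H_{p_1}\ge h_0$. Apply Theorem~\ref{thm:step} to the new model, with $f=\tilde Sp^\epsilon$ and $f'=Sp_t$. Replacing $\tilde Sp_{t+1}$ by $Sp_{t+1}$ gives
\[
D_{t+1}+\alpha h_0\int\psi(p^\epsilon/p_{t+1})\,d\mathbb P_{\rm ref}\le D_t+K^2\epsilon/h_0 .
\]
Now $\psi(y)\ge e^{-1}\min\{1,|\log y|\}^2$. Summing over $t$ and using the Cauchy--Schwarz inequality,
\[
\limsup_{m\to\infty}\frac1m\sum_{t=1}^md_0(p_t,p^\epsilon)\le C\sqrt\epsilon,\qquad C=\frac K{h_0}\sqrt{\frac e\alpha}.
\]
The triangle inequality gives $d_0(p^\epsilon,p^{\epsilon'})\le C(\sqrt\epsilon+\sqrt{\epsilon'})$. The metric $d_0$ is complete, so $p^\epsilon$ tends to a positive function $p_\infty$ as $\epsilon\to0$. This function does not depend on $p_0$ and satisfies \eqref{eq:cesaro}. Fatou's lemma gives $\int p_\infty\le1$.

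If $T$ has a fixed point, then \eqref{eq:cesaro} applied to the constant trajectory shows that it is $p_\infty$. Conversely, suppose $\int p_\infty=1$. By \eqref{eq:cesaro}, $p_t\to p_\infty$ in measure along a set of rounds of density one. Scheff\'e's lemma gives TV convergence along the same set. This set contains infinitely many consecutive pairs, and $T$ is continuous by \eqref{eq:Hlip}. Hence $Tp_\infty=p_\infty$.
\end{proof}

\section{Stability Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $s,f,f'$ be densities with $f=e^\phi f'$ and $|\phi|\le2\eta$. Hoeffding's lemma gives $\KL(f\|f')\le2\eta^2$. Pinsker's inequality gives $\int(s-f)\phi\le4\eta\sqrt{\KL(s\|f)/2}$. Since $\KL(s\|f')=\KL(s\|f)+\int(s-f)\phi+\KL(f\|f')$, we obtain
\begin{equation}\label{eq:triangle}
\sqrt{\KL(s\|f')}\le\sqrt{\KL(s\|f)}+\sqrt2\,\eta .
\end{equation}

Let $s_t=Sp_t$, let $s'_t$ be the perturbed curated density in round $t$, and put $e_t=\sqrt{\KL(s_t\|s'_t)}$. The perturbation multiplies the choice kernel by a factor in $[e^{-2\eta},e^{2\eta}]$. By \eqref{eq:triangle},
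\[
e_t\le\sqrt{\KL(Sp_t\|Sp'_t)}+\sqrt2\,\eta .
\]
In particular $e_0\le\sqrt2\eta$. Data processing applied to the $K$ candidates, followed by convexity, gives $\KL(Sp_t\|Sp'_t)\le K\KL(p_t\|p'_t)\le Ke_{t-1}^2$. Hence $e_t\le\sqrt K\,e_{t-1}+\sqrt2\eta$ for all $t\ge1$.

By \eqref{eq:Hlip} and \eqref{eq:rate}, $\rho_t:=\beta\|H_{p_t}\|$ tends to $\rho_*$. Moreover $\rho_t\le(1+\rho_*)/2$ for all $t\ge t_0$, where $t_0$ depends only on $K$ and $\rho_*$. For these $t$, Theorem~\ref{thm:step} with $f=s_{t-1}$ and $f'=s'_{t-1}$ gives
\[
e_t\le\sqrt{\rho_t}\,e_{t-1}+\sqrt2\,\eta .
\]
It follows that $\sup_te_t\le C(K,\rho_*)\eta$ and
\[
\limsup_{t\to\infty}e_t\le\frac{\sqrt2\,\eta}{1-\sqrt{\rho_*}}\le\frac{2\sqrt2\,\eta}{1-\rho_*}.
\]
Both claims follow from $\TV(p_{t+1},p'_{t+1})=\beta\,\TV(s_t,s'_t)\le\beta e_t/\sqrt2$.
\end{proof}

\end{document}
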